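# A Short Proof of the Regret Bound for Value Iteration with Exogenous Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

When the only unknown part of a Markov Decision Process is a state component that actions cannot influence, an agent can learn without exploring. Maran, Salaorni and Restelli (2026) showed that greedy planning in the empirical model has regret $\widetilde{\mathcal O}(H^2\sqrt{S^\bullet K}+H^3{S^\bullet}^2)$ over $K$ episodes of length $H$, where $S^\bullet$ is the number of exogenous states. We give a short, elementary proof of this theorem for the same algorithm, with explicit constants and adaptively chosen initial states. The proof replaces the exogenous process by a Pólya urn, under which the greedy policy is analyzed by one telescoping identity. A counting argument transfers the conclusion to the true process. As a supplement, we improve the leading term by a factor $\sqrt H$, up to logarithms.

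## 1 Introduction

Many control problems involve signals, such as prices or rainfall, that the agent observes but cannot affect. Maran et al. (2026) model them as *Partially Controllable Markov Decision Processes* (PCMDPs). Their algorithm, *Exogenous-Aware Value Iteration* (ExAVI), estimates the exogenous transitions and plans greedily. Their main theorem states that its regret depends only logarithmically on the numbers of actions and controllable states.

The difficulty is that the estimated value function and the estimated transitions come from the same data. The original proof handles this dependence with the technique of Azar et al. (2017). It applies Bernstein's inequality to each transition probability and deduces a bound that is uniform over test functions. It then runs two error recursions with growth factor $1+1/H$, and inserts one of them into the simulation lemma.

In this work, we avoid estimating that dependence. Suppose that each episode were drawn from the agent's current estimate, slightly smoothed. The agent would then be planning in almost the correct model, and its behavior would be easy to analyze. No event is more than $K^{H{S^\bullet}^2}$ times likelier in reality than in this fictitious process. Moreover, the event we need is a comparison of two sums up to a constant factor, for which this loss costs only an additive term.

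Our contributions are the following:

1. We prove the ExAVI theorem from three short lemmas and Hoeffding's inequality. The proof needs no Bernstein inequality, no uniform confidence bound, and no error recursion.
2. Separately, we show that a variance computation improves the leading term to $\widetilde{\mathcal O}(\sqrt{H^3S^\bullet K})$, with no change to the algorithm.

Section 2 fixes the setting, Section 3 states the results, and Section 4 discusses earlier work. The complete proof of the main theorem is in Appendices A.1 and A.2, and the refinement is in Appendix A.3.

## 2 Framework Formulation

We consider an MDP with finite state and action spaces $\mathcal S,\mathcal A$ of sizes $S,A$, horizon $H$, transitions $p_h$, and known rewards $r_h(s,a)\in[0,1]$. We write $[H]=\{1,\dots,H\}$.

**Value Functions and Bellman Operators.** Let $V_h^\pi$ be the value function of a policy $\pi$, and let $V_h^\star$ be the optimal one. Both take values in $[0,H]$ and vanish at step $H+1$. Define
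$$P_h[f](s,a):=\sum_{\bar s}p_h(\bar s|s,a)f(\bar s),\qquad \Delta_h(s,a):=V_h^\star(s)-r_h(s,a)-P_h[V^\star_{h+1}](s,a).$$
By the Bellman equation, the *gap* $\Delta_h$ lies in $[0,H]$, and some policy $\pi^\star$ satisfies $\Delta_h(s,\pi^\star_h(s))=0$ for all $h,s$.

**Agent's Regret.** In episode $k\in[K]$, the environment selects $s_1^k$, possibly as a function of the earlier episodes. The agent follows a policy $\pi_k$ and generates $(s_h^k,a_h^k)_{h\in[H]}$. The regret is
$$R_K:=\sum_{k=1}^K\big(V_1^\star(s_1^k)-V_1^{\pi_k}(s_1^k)\big).$$

### 2.1 The PCMDP Framework

We write a state as $s=(y,x)$, with controllable part $y\in\mathcal S^\diamond$ and exogenous part $x\in\mathcal S^\bullet$. We set $S^\bullet=|\mathcal S^\bullet|$.

**Definition 1** (Maran et al., 2026). An MDP on $\mathcal S=\mathcal S^\diamond\times\mathcal S^\bullet$ is a *PCMDP* if, for all $h$, $s=(y,x)$ and $a$,
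$$p_h\big((\bar y,z)\,|\,s,a\big)=p_h^\diamond(\bar y|s,a)\,p_h^\bullet(z|x).$$

**Assumption 1.** The kernels $p_h^\diamond$ are given to the agent.

For uniform notation, we append an arbitrary transition $p_H$ of this form. It leads to a state $s_{H+1}$ that earns no reward, so it affects neither the policies nor the regret.

## 3 Algorithm

We now recall ExAVI and state its guarantees.

**Algorithm Structure.** Let $n_h^k(x,z)$ count the episodes $j<k$ with $(x_h^j,x_{h+1}^j)=(x,z)$, and let $n_h^k(x):=\sum_z n_h^k(x,z)$. The estimate available before episode $k$ is
$$\widehat p_h^{\bullet,k}(z|x):=\frac{n_h^k(x,z)}{n_h^k(x)}.\tag{1}$$
If $n_h^k(x)=0$, it is an arbitrary distribution.

> **Algorithm 1: ExAVI** (Maran et al., 2026)
>
> Play an arbitrary policy $\pi_1$. Then, for $k=2,\dots,K$:
> 1. Form the transition operators $\widehat P_h^k$ from $p_h^\diamond$ and the estimate (1).
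> 2. Set $\widehat V^k_{H+1}=0$. For $h=H,\dots,1$, compute $\widehat Q_h^k=r_h+\widehat P_h^k[\widehat V_{h+1}^k]$ and $\widehat V_h^k=\max_a\widehat Q_h^k(\cdot,a)$.
> 3. Play a policy $\pi_k$ that is greedy for $\widehat Q^k$, breaking ties arbitrarily.

**Theoretical Guarantees.** Fix $\delta\in(0,1)$ and put $L:=\log(8HSAK/\delta)$, so that $L\ge2$. The following is the main theorem of Maran et al. (2026, Section 3.1), with explicit constants.

**Theorem 1.** *In any PCMDP, with probability at least $1-\delta$, ExAVI satisfies*
$$R_K\le 36\,H^2\sqrt{S^\bullet KL}+28\,H^3{S^\bullet}^2L.$$

Let $G_k$ be the sum of the gaps along episode $k$. Let $B_k$ be the sum, along that episode, of the errors in estimating $P_h[V_{h+1}^\star]$; the exact definition is in Appendix A.2. Up to additive terms logarithmic in $K$, the proof is the chain
$$R_K\ \lesssim\ \sum_kG_k\ \lesssim\ \sum_kB_k\ \lesssim\ H^2\sqrt{S^\bullet KL}.$$
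The first link holds because the conditional mean of $G_k$ is the regret of episode $k$. The second is proved under the urn process and then transferred. The third involves only the fixed function $V^\star$, so Hoeffding's inequality suffices.

Replacing $B_k$ by a smaller quantity gives a refinement.

**Theorem 2.** *In any PCMDP, with probability at least $1-\delta$, ExAVI satisfies*
$$R_K\le 144\,L\sqrt{H^3S^\bullet K}+640\,H^3{S^\bullet}^2L^2.$$

## 4 Related Works

The framework, the algorithm and the rate in Theorem 1 are due to Maran et al. (2026), whose proof is the only earlier one we know. We retain two standard steps from their analysis and that of Azar et al. (2017): Hoeffding's inequality for $V^\star$, and the pigeonhole sum over visit counts.

Greedy planning has also been studied in the closely related *Exo-MDPs*. Wan et al. (2024) obtain sharp rates for a plug-in method when the exogenous inputs are observed and i.i.d. Liang et al. (2026) allow Markovian inputs and prove a tabular bound of order $H^2S^\bullet\sqrt K$. Its leading term is linear in $S^\bullet$, so it does not imply Theorem 1.

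Our ingredients are classical. The urn is that of Blackwell and MacQueen (1973). Lemma 2 is a variant of the redundancy bounds of *universal coding* (Krichevsky and Trofimov, 1981; Cesa-Bianchi and Lugosi, 2006, Chapter 9). Foster and Rakhlin (2023) use such a bound to control the Hellinger estimation error in tabular MDPs. The idea that a likelihood guarantee permits a change of measure at the price of a lower-order term appears in Foster and Krishnamurthy (2021), Foster et al. (2021), and Wang et al. (2024).

Lemma 1 is a standard multiplicative Chernoff bound, which we prove with the product used by Cesa-Bianchi et al. (2007). Telescoping of gaps is the performance difference argument of Kakade and Langford (2002). Theorem 2 uses the total variance argument, as in Azar et al. (2017). Our contribution is the combination: the greedy policy is analyzed under the urn law, where exogeneity makes the error bound the same for every policy, and a single event is then transferred to the true law.

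## 5 Discussion and Conclusions

The proof gives each term of Theorem 1 a separate explanation. The term $H^2\sqrt{S^\bullet K}$ is the cost of estimating conditional means of $V^\star$. The term $H^3{S^\bullet}^2$ is the range $H^2$ of $G_k$ times the number $H{S^\bullet}^2$ of unknown transition probabilities.

**Limitations and Future Work.** We treat the model-based theorem only, and do not revisit the model-free algorithm or the lower bound of Maran et al. (2026). We also leave open whether the additive term must be quadratic in $S^\bullet$.

## Impact Statement

This is a mathematical analysis of an existing algorithm, and we foresee no direct societal effects.

## A Proofs and Regret Analysis

### A.1 Results of General Interest

We quote one result.

**Hoeffding's inequality** (Hoeffding, 1963). *If $\xi_1,\dots,\xi_n$ are independent and centered, and each lies in an interval of length $H$, then $\mathbb P\big(|\sum_i\xi_i|>H\sqrt{nt/2}\big)\le2e^{-t}$ for all $t>0$.*

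**Lemma 1.** *Let $(\mathcal F_k)$ be a filtration. For $k\in[K]$, let $U_k,W_k\in[0,c]$ be $\mathcal F_{k+1}$-measurable, with $\mathbb E[U_k|\mathcal F_k]\le\mathbb E[W_k|\mathcal F_k]$. For any $t>0$, with probability at least $1-e^{-t}$,*
$$\sum_kU_k\le3\sum_kW_k+4ct.$$

*Proof.* The product $M:=\prod_k\big(1+\frac{U_k-W_k}{2c}\big)$ is positive, and $\mathbb E[M]\le1$ by successive conditioning. For $|u|\le1/2$ we have $\log(1+u)\ge u-u^2\ge u-|u|/2$. Since $|U_k-W_k|\le U_k+W_k$, this gives $\log M\ge\sum_k(U_k-3W_k)/(4c)$. By Markov's inequality, $\mathbb P(\log M>t)\le e^{-t}$. ∎

### A.2 Regret Bound for ExAVI

We condition on any independent randomization used to select initial states or to make the arbitrary choices in Algorithm 1. All these choices are then functions of the past. Let $\mathbb P$ be the law of the history of the $K$ episodes. Let $\mathcal F_k$ be generated by the first $k-1$ episodes and $s_1^k$, and $\mathcal F_{K+1}$ by the whole history.

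#### A.2.1 The urn process

Define the kernels
$$\widetilde p_h^{\bullet,k}(z|x):=\frac{n_h^k(x,z)+p_h^\bullet(z|x)}{n_h^k(x)+1}.$$
Combined with $p_h^\diamond$, they give transition operators $\widetilde P_h^k$. At a state whose exogenous part has count $n=n_h^k(x)\geq 0$,
$$\widetilde P_h^k=\frac{n\widehat P_h^k+P_h}{n+1}.\tag{2}$$

Let $\widetilde{\mathbb P}$ be the law of the history when episode $k$ draws its exogenous transitions from $\widetilde p^{\bullet,k}$. The algorithm, the kernels $p^\diamond$ and the rule selecting initial states stay the same. Under both laws, $P_h$, $V^\star$, $\pi^\star$ and $\Delta_h$ refer to the true PCMDP.

**Lemma 2.** *Every event $\mathcal E$ satisfies $\mathbb P(\mathcal E)\le K^{H{S^\bullet}^2}\,\widetilde{\mathbb P}(\mathcal E)$.*

*Proof.* It suffices to consider one history of positive $\mathbb P$-probability. Its probabilities under the two laws are products that differ only in the exogenous factors. Group those factors by the pair $(h,x)$ from which the transition starts.

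Suppose $(h,x)$ is visited $m\le K$ times and has $d\le S^\bullet$ distinct observed successors. Let the $i$-th of them occur $m_i\ge1$ times and have true probability $q_i>0$. The group contributes to the ratio $\mathbb P/\widetilde{\mathbb P}$ the factor
$$m!\prod_{i=1}^d\frac{q_i^{m_i}}{q_i(q_i+1)\cdots(q_i+m_i-1)}\ \le\ \frac{m!}{(m-d)!}\left[(m-d)!\prod_{i=1}^d\frac{q_i^{m_i-1}}{(m_i-1)!}\right]\ \le\ K^{S^\bullet}.$$
The last step holds because the bracket is a term in the multinomial expansion of $(\sum_iq_i)^{m-d}\le1$. There are at most $HS^\bullet$ groups. ∎

We next analyze the greedy policy under $\widetilde{\mathbb P}$. With $n=n_h^k(x)$, set
$$b_h^k(x):=\frac{H+n\max_{y,a}\big|(\widehat P_h^k-P_h)[V_{h+1}^\star]((y,x),a)\big|}{n+1}\in[0,H],$$
$$G_k:=\sum_{h=1}^H\Delta_h(s_h^k,a_h^k),\qquad B_k:=\sum_{h=1}^Hb_h^k(x_h^k).$$
Both $G_k$ and $B_k$ are $\mathcal F_{k+1}$-measurable and lie in $[0,H^2]$.

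**Lemma 3.** *For every $k\in[K]$, $\ \widetilde{\mathbb E}[G_k|\mathcal F_k]\le2\,\widetilde{\mathbb E}[B_k|\mathcal F_k]$.*

*Proof.* For $k=1$ the claim holds because $B_1=H^2$. Let $k\ge2$, condition on $\mathcal F_k$, and drop the superscript $k$. Define the empirical gap $\widehat\Delta_h:=\widehat V_h-\widehat Q_h\ge0$ and the difference $D_h:=V_h^\star-\widehat V_h$. Subtracting the two gaps cancels the reward:
$$\Delta_h-\widehat\Delta_h=D_h-\widetilde P_h[D_{h+1}]+\varepsilon_h,$$
where, by (2),
$$\varepsilon_h:=(\widetilde P_h-P_h)[V^\star_{h+1}]+(\widehat P_h-\widetilde P_h)[\widehat V_{h+1}]=\frac{(\widehat P_h-P_h)[nV^\star_{h+1}+\widehat V_{h+1}]}{n+1}.$$
Since $0\le\widehat V_{h+1}\le H$, we have $|\varepsilon_h((y,x),a)|\le b_h(x)$.

Let $\widetilde{\mathbb E}^\pi$ denote expectation over one episode that starts at $s_1^k$ and follows $\pi$ with transitions $\widetilde P_h$. Summing along this episode, the $D$ terms telescope:
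$$\widetilde{\mathbb E}^\pi\sum_h(\Delta_h-\widehat\Delta_h)=D_1(s_1^k)+\widetilde{\mathbb E}^\pi\sum_h\varepsilon_h.$$
For $\pi=\pi_k$, the empirical gaps vanish, so the left side equals $\widetilde{\mathbb E}[G_k|\mathcal F_k]$. For $\pi=\pi^\star$, the true gaps vanish, so the left side is at most $0$. Subtracting gives
$$\widetilde{\mathbb E}[G_k|\mathcal F_k]\le\widetilde{\mathbb E}^{\pi_k}\sum_h|\varepsilon_h|+\widetilde{\mathbb E}^{\pi^\star}\sum_h|\varepsilon_h|.\tag{3}$$
The law of the exogenous path does not depend on the policy. Hence each term on the right is at most $\widetilde{\mathbb E}[B_k|\mathcal F_k]$. ∎

#### A.2.2 Regret bound

*Proof of Theorem 1.* We establish the three links of the chain in Section 3.

**From regret to gaps.** Telescoping the definition of $\Delta_h$ under $\mathbb P$ gives $\mathbb E[G_k|\mathcal F_k]=V_1^\star(s_1^k)-V_1^{\pi_k}(s_1^k)$. Apply Lemma 1 with this quantity as $U_k$, and with $W_k=G_k$, $c=H^2$ and $t=L$. Except with probability $e^{-L}\le\delta/8$,
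$$R_K\le3\sum_kG_k+4H^2L.\tag{4}$$

**From gaps to estimation errors.** By Lemma 3, Lemma 1 applies under $\widetilde{\mathbb P}$ with $U_k=G_k$, $W_k=2B_k$, $c=2H^2$ and $t=H{S^\bullet}^2L$. Thus
$$\sum_kG_k\le6\sum_kB_k+8H^3{S^\bullet}^2L\tag{5}$$
fails with $\widetilde{\mathbb P}$-probability at most $e^{-t}$. By Lemma 2, it fails with $\mathbb P$-probability at most $(Ke^{-L})^{H{S^\bullet}^2}\le\delta/8$.

**Summing the errors.** We may realize $\mathbb P$ by drawing in advance, for each $(h,x)$, independent samples $z_1,\dots,z_K\sim p_h^\bullet(\cdot|x)$, and revealing $z_i$ as the successor at the $i$-th visit. For $s=(y,x)$ and $a\in\mathcal A$, put
$$\xi_i:=\sum_{\bar y}p_h^\diamond(\bar y|s,a)V_{h+1}^\star(\bar y,z_i)-P_h[V^\star_{h+1}](s,a).$$
These variables are i.i.d., centered, and lie in an interval of length $H$. For $n=n_h^k(x)$, they satisfy $\sum_{i\le n}\xi_i=n(\widehat P_h^k-P_h)[V^\star_{h+1}](s,a)$.

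Apply Hoeffding's inequality with a union bound over $h,s,a$ and $n\in[K]$. Except with probability $2HSAKe^{-L}=\delta/4$, we obtain for all $k,h,x$, with $n=n_h^k(x)\geq0$,
$$b_h^k(x)\le H\,\frac{1+\sqrt{nL/2}}{n+1}\le H\sqrt{\frac{L}{n+1}}.$$
The second step uses Cauchy–Schwarz and $1+L/2\le L$. At the $i$-th visit to $(h,x)$ we have $n+1=i$, so
$$\sum_kB_k\le H\sqrt L\sum_{h,x}2\sqrt{n_h^{K+1}(x)}\le2H^2\sqrt{S^\bullet KL},\tag{6}$$
by Cauchy–Schwarz and $\sum_xn_h^{K+1}(x)=K$.

With probability at least $1-\delta$, the bounds (4), (5) and (6) all hold. They give
$$R_K\le36H^2\sqrt{S^\bullet KL}+24H^3{S^\bullet}^2L+4H^2L,$$
which implies the theorem. ∎

### A.3 Improved Dependence on the Horizon

This part is not needed for Theorem 1. We keep the notation of Appendix A.2.

*Proof of Theorem 2.* Let $\eta:=\min\{1/(8H),\,L\sqrt{S^\bullet/(HK)}\}$. The two products $\prod_{i\le n}(1\pm\eta\xi_i)$ are positive and have mean one. Use Markov's inequality, the bound $\log(1+u)\ge u-u^2$, and the same union bound as above. Except with $\mathbb P$-probability $\delta/4$,
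$$\Big|\sum_{i\le n}\xi_i\Big|\le\eta\sum_{i\le n}\xi_i^2+\frac L\eta\qquad\text{for all }h,s,a\text{ and }n\le K.\tag{7}$$
Call episode $k$ *good* if this inequality holds for every $h,s,a$ at $n=n_h^k(x)$. This condition involves only successors observed before episode $k$, so it defines an event in $\mathcal F_k$.

Fix a good episode $k\ge2$. At a triple $(h,s,a)$ with $n=n_h^k(x)$, let $\mu:=P_h[V^\star_{h+1}](s,a)$ and
$$\rho_h:=\frac{H+|\sum_{i\le n}\xi_i|}{n+1},\qquad \sigma_h^2:=\widetilde P_h[(V^\star_{h+1}-\mu)^2](s,a),\qquad w_h^k(x):=\min\Big\{H,\frac{2L}{\eta(n+1)}\Big\}.$$
Both $|\varepsilon_h|$ and $|\widetilde P_h[V^\star_{h+1}]-\mu|$ are at most $\rho_h$. By Jensen's inequality, $\sum_{i\le n}\xi_i^2\le(n+1)\sigma_h^2$. Since $\rho_h\le H\le L/\eta$, goodness gives
$$\rho_h\le\eta\sigma_h^2+w_h^k(x).$$
Moreover, $V_h^\star(s)-\mu=r_h+\Delta_h\in[0,1+\Delta_h]$, so
$$\begin{aligned}\sigma_h^2&=\widetilde P_h[(V^\star_{h+1})^2]-\mu^2-2\mu\big(\widetilde P_h[V^\star_{h+1}]-\mu\big)\\&\le\widetilde P_h[(V^\star_{h+1})^2]-(V_h^\star)^2+2H(1+\Delta_h+\rho_h).\end{aligned}$$
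Under any $\widetilde{\mathbb E}^\pi$, the first two terms of the last line telescope to $-V_1^\star(s_1^k)^2\le0$. As $2\eta H\le1/4$, we get
$$T_\pi:=\widetilde{\mathbb E}^\pi\sum_h\rho_h\le2\eta H^2+\frac14\widetilde{\mathbb E}^\pi\sum_h\Delta_h+\frac14T_\pi+\omega,$$
where $\omega:=\widetilde{\mathbb E}^\pi\sum_hw_h^k(x_h)$ does not depend on $\pi$.

Let $T:=T_{\pi_k}+T_{\pi^\star}$. By (3), $\widetilde{\mathbb E}[G_k|\mathcal F_k]\le T$. Adding the last display for the two policies therefore gives $T\le4\eta H^2+T/2+2\omega$. Hence
$$\widetilde{\mathbb E}[G_k|\mathcal F_k]\le\widetilde{\mathbb E}[W_k|\mathcal F_k],\qquad W_k:=8\eta H^2+4\sum_hw_h^k(x_h^k)\in[0,5H^2].$$
This also holds for $k=1$, because $W_1\ge4H^2$.

Apply Lemmas 1 and 2 as for (5), now with $U_k=G_k\mathbf 1\{k\text{ is good}\}$, this $W_k$, and $c=5H^2$. On the event (7), every episode is good. Combining with (4), we obtain with probability at least $1-\delta$
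$$R_K\le9\sum_kW_k+64H^3{S^\bullet}^2L.$$
Finally, summing over visits and using $\sum_{i\le K}1/i\le L$,
$$\sum_kW_k\le8\eta H^2K+\frac{8HS^\bullet L^2}{\eta}\le16L\sqrt{H^3S^\bullet K}+64H^2S^\bullet L^2.$$
Substituting this into the previous bound proves the theorem. ∎
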